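# Average-Case Generalization Bounds for Learning to Warm-Start Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned warm-starts accelerate Douglas-Rachford (DR) splitting on parametric quadratic programs (QPs). Sambharya, Hall, Amos, and Stellato (2022) stated a generalization bound in which the complexity of the predictor is multiplied by $\beta^k$, where $k$ is the number of iterations and $\beta$ is the worst convergence rate in the family. We replace $\beta^k$ by an average sensitivity that is optimal, up to an absolute constant, for every atomless distribution. Our main result bounds this sensitivity when the cost vector and right-hand side have a bounded density. With $N$ training problems, the generalization gap is $O(\beta^k\sqrt{k/N})$ if $\beta<1$, even when the DR operator is not a contraction. Without any uniform rate, the gap is $O(\sqrt{\log k/(kN)})$, and it is $\tilde O(1/(k\sqrt N))$ for a fixed network with bounded weights. The last two rates are optimal up to logarithms. A counterexample shows that linear convergence alone does not give the factor $\beta^k$.

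## 1 Introduction

We study how well a warm-start trained on $N$ QPs performs on new QPs from the same distribution. In real-time applications, the solver stops after a fixed number $k$ of iterations, so the quantity of interest is the residual at that point. Sambharya et al. (2022) train a neural network to minimize this residual for DR splitting. Their Theorem 1 relates the risk $R$ to the empirical risk $\hat R$ through

$$
R(h)\le \hat R(h)+2\sqrt2\,\beta^k\big(2\,\mathrm{rad}(\mathcal H)+B\log(1/\delta)/(2N)\big),\qquad h\in\mathcal H. \tag{1}
$$

Here $\mathrm{rad}(\mathcal H)$ is the Rademacher complexity of the predictors, $B$ bounds their distance to the fixed points, and $1-\delta$ is the confidence level.

This bound has two weaknesses. First, the worst rate $\beta$ can equal one, even for strongly convex QPs with one variable and uniformly distributed data. Second, linear convergence controls the distance to the solution set, whereas a Rademacher argument must compare two trajectories. For this reason, (1) can fail when the DR operator is not a contraction.

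**Contributions.** We obtain bounds that improve with both $k$ and $N$ without assuming a contraction.

- For every distribution, we replace $\beta^k$ by a root-mean-square sensitivity $\gamma_k$ (Theorem 1). This factor is optimal for each atomless distribution (Theorem 4).
- We determine how $\gamma_k$ decays (Theorem 2, the main result). For data with a bounded density and $\beta<1$, we recover the rate $\beta^k$ up to a factor $O(\sqrt k)$. Without a uniform rate, we obtain $O(\sqrt{\log k/k})$, with polynomial constants that involve no Hoffman constant or smallest singular value. For fixed matrices, we remove the logarithm and allow low-dimensional parameters.
- We give explicit QPs that show the polynomial exponents are sharp, and a family with $\beta<1$ that violates (1). Some hypothesis beyond linear convergence is therefore necessary.

## 2 Related work

**Learning warm-starts.** The closest later work is Sambharya et al. (2024), which treats non-contractive operators by PAC-Bayes methods. Their main theorem uses an empirical risk maximized over perturbations of size $\gamma$. Its penalty has order $C(k)/(\gamma\sqrt N)$, where $C(k)$ bounds the residual. Passing to the ordinary empirical risk by nonexpansiveness costs $O(\gamma)$. Balancing the two terms gives, up to logarithms, $\beta^{k/2}N^{-1/4}$ under linear convergence and $(kN)^{-1/4}$ in general. For QPs satisfying our density assumption, we obtain the squares of these rates, up to factors $\sqrt k$ and $\sqrt{\log k}$ respectively. Sambharya and Stellato (2024) compute PAC-Bayes certificates for learned optimizers. Li and Beeson (2026) give Rademacher bounds for learning from contractive projected gradient iterates.

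**Learning algorithm steps.** Chen et al. (2020) connect the stability of an unrolled algorithm to its generalization. Recent guarantees for learned algorithm parameters use distributional robustness (Ranjan et al., 2026) or pseudo-dimension (Prasad and Sharma, 2026). In our setting the solver is fixed, and we quantify how its iterations reduce the statistical cost of the predictor.

**Identification and smoothed analysis.** Splitting methods become affine near a nondegenerate solution of a QP (Boley, 2013; Liang et al., 2017); see Díaz et al. (2026) for identification on degenerate problems. We average this effect over the data, as in smoothed analysis (Spielman and Teng, 2004; Anagnostides and Sandholm, 2024). We borrow log-Lipschitz densities from Dadush and Huiberts (2018), and our margin estimate resembles the isolation arguments of Beier and Vöcking (2006). We also use the parametrization of monotone graphs of Minty (1962) and a path-length property of matrix products due to Vladimirov et al. (2000).

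## 3 End-to-end learning framework

**Problem formulation.** Following Sambharya et al. (2022), we consider

$$
\begin{array}{ll}\text{minimize}&(1/2)x^TPx+c^Tx\\ \text{subject to}&Ax+s=b,\quad s\ge0,\end{array}
$$

where $x\in\mathbf R^n$, $s\in\mathbf R^m$, and $P\succeq0$. The parameter $\theta=(P,A,c,b)$ has distribution $\mathcal D$ on a compact set $\Theta$ of solvable problems. We write $p=m+n$. Norms are Euclidean or spectral.

**Optimality conditions.** Let

$$
M=\begin{bmatrix}P&A^T\\-A&0\end{bmatrix},\qquad q=(c,b),\qquad \mathcal C=\mathbf R^n\times\mathbf R^m_+ .
$$

A vector $u=(x,y)$ is a primal-dual solution exactly when $-q\in\mathcal A(u)$, where $\mathcal A=M+N_{\mathcal C}$ is maximal monotone. Our upper bounds use only $M+M^T\succeq0$ and the form of $\mathcal C$. They therefore also cover equality constraints with free multipliers.

**Douglas-Rachford splitting.** For $z\in\mathbf R^p$, set $u=(I+M)^{-1}(z-q)$ and $g=z-u=Mu+q$. The DR operator is $T_\theta=I-F_\theta$, where

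$$
F_\theta(z)=u-\Pi_{\mathcal C}(u-g),\qquad\text{that is,}\qquad
F_\theta(z)_i=\begin{cases}g_i&i\le n,\\ \min\{u_i,g_i\}&i>n.\end{cases} \tag{2}
$$

The map $z\mapsto u$ is a bijection from fixed points to solutions. We omit $\theta$ when it is clear. The operator is firmly nonexpansive:

$$
\|Tz-Tz'\|^2+\|Fz-Fz'\|^2\le\|z-z'\|^2. \tag{3}
$$

We use the following standard consequences (Bauschke and Combettes, 2011). The set $\operatorname{fix}T$ is closed and convex, and the iterates converge to a point in it. The residuals $\|F(T^kz)\|$ are nonincreasing and at most $\operatorname{dist}_{\operatorname{fix}T}(z)/\sqrt{k+1}$.

**Learning task.** Fix $B>0$ and define the convex, $T_\theta$-invariant set

$$
Z_\theta=\{z\mid \operatorname{dist}_{\operatorname{fix}T_\theta}(z)\le B\}.
$$

Let $\mathcal H$ be a pointwise separable class of measurable predictors with $h(\theta)\in Z_\theta$. The loss after $k$ iterations is $f_\theta(z)=\|F_\theta(T_\theta^kz)\|$. For i.i.d. samples $\theta_1,\dots,\theta_N$, the risk and empirical risk are

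$$
R(h)=\mathbf E f_\theta(h(\theta)),\qquad \hat R(h)=\frac1N\sum_{i=1}^Nf_{\theta_i}(h(\theta_i)).
$$

We call $\beta\in(0,1]$ a *uniform rate* if, almost surely,

$$
\operatorname{dist}_{\operatorname{fix}T_\theta}(T_\theta z)\le\beta\operatorname{dist}_{\operatorname{fix}T_\theta}(z)\quad\text{for all }z\in Z_\theta. \tag{4}
$$

The value $\beta=1$ is always a uniform rate. The loss is at most $b_k=B\min\{\beta^k,(k+1)^{-1/2}\}$.

## 4 Generalization bounds

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent and uniform on $\{-1,1\}^p$. The Rademacher complexity and its version over worst-case samples are

$$
\mathrm{rad}(\mathcal H)=\mathbf E\sup_{h}\frac1N\sum_{i=1}^N\varepsilon_i^Th(\theta_i),\qquad
\mathrm{comp}(\mathcal H)=\sup_{t\ge1}\ \sup_{\theta_1,\dots,\theta_t\in\Theta}\frac1{\sqrt t}\,\mathbf E\sup_h\sum_{i=1}^t\varepsilon_i^Th(\theta_i).
$$

Thus $\mathrm{rad}(\mathcal H)\le\mathrm{comp}(\mathcal H)/\sqrt N$. For linear predictors with Frobenius norm at most $r$, Cauchy-Schwarz gives $\mathrm{comp}(\mathcal H)\le r\sqrt p\max_\Theta\|\theta\|$. By Dudley's entropy bound, $\mathrm{comp}(\mathcal H)$ is also finite for any fixed ReLU architecture with bounded weights.

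Let $L_k(\theta)$ be the Lipschitz constant of $f_\theta$ on $Z_\theta$, which is at most one by (3). Define

$$
\gamma_k=\big(\mathbf E L_k(\theta)^2\big)^{1/2},\qquad \bar L_k=\operatorname{ess\,sup}L_k(\theta).
$$

**Theorem 1.** *For every distribution $\mathcal D$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$
|R(h)-\hat R(h)|\le2\sqrt2\,\min\left\{\frac{\gamma_k\,\mathrm{comp}(\mathcal H)}{\sqrt N},\ \bar L_k\,\mathrm{rad}(\mathcal H)\right\}+b_k\sqrt{\frac{\log(2/\delta)}{2N}}.
$$

If every $T_\theta$ is a $\beta$-contraction, then $\gamma_k\le\bar L_k\le\beta^k$. This gives the form of (1), with the usual square root in the confidence term.

Theorem 1 follows quickly from the inequality of Maurer (2016). The main work is to bound $\gamma_k$ without a contraction, for which we use the following condition.

**Definition.** The distribution $\mathcal D$ is *$(\sigma,\kappa)$-smooth* if the law of $(M,q)$ is bounded above by a measure $\phi_M(q)\,dq\,\pi(dM)$ of total mass at most $\kappa$, where $\pi$ is a finite measure and

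$$
\phi_M(q)\le e^{\|q-q'\|/\sigma}\phi_M(q')\quad\text{for all }M,q,q'.
$$

Necessarily $\kappa\ge1$. The matrices may be deterministic, singular, or badly scaled. If the conditional density of $q$ given $M$ is uniformly bounded, then $\mathcal D$ is smooth: by compactness, a multiple of $e^{-\|q\|}$ is a majorant.

The constants need not be exponential in the dimension. Suppose $q$ is uniform on a convex body $Q$ containing a ball of radius $r$. Take $\sigma=r/(2p)$ and $\phi=e^{-\operatorname{dist}_Q/\sigma}/\operatorname{vol}Q$. Then $\int\phi\le\int_0^\infty e^{-t}(1+t\sigma/r)^p\,dt\le2$, so $\kappa=2$ suffices. The same constants apply to mixtures of such distributions.

Let $\Lambda\ge1+\|M\|$ on $\Theta$, and assume that every problem has a primal-dual solution of norm at most $U$. Such a $U$ exists whenever $\mathcal H$ contains a continuous predictor, as it does in the setting of (1). Put

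$$
K=2\Lambda+2(p+1)\Lambda^2(U+B)/\sigma .
$$

Below, $C$ denotes an absolute constant.

**Theorem 2.** *Let $k\ge2$.*

*(a) If $\mathcal D$ is $(\sigma,\kappa)$-smooth and has a uniform rate $\beta\in[1/2,1)$, then*

$$
\gamma_k\le50K\sqrt{\frac{\kappa k}{1-\beta}}\ \beta^k .
$$

*(b) If $\mathcal D$ is $(\sigma,\kappa)$-smooth, then, with no assumption on the convergence rate,*

$$
\gamma_k\le CK\sqrt{\frac{\kappa\log(kK)}{k}} .
$$

*(c) Suppose instead that $P$ and $A$ are fixed, and that $q$ is an affine function of a random vector, of any dimension, with bounded support and bounded density. If the primal-dual solution is almost surely unique and strictly complementary, then $\gamma_k=O(k^{-1/2})$. The constant depends on $\mathcal D$ and $B$.*

In particular, every smooth family satisfies, with probability at least $1-\delta$,

$$
\sup_{h\in\mathcal H}|R(h)-\hat R(h)|\le\frac{CK\sqrt{\kappa\log(kK)}\ \mathrm{comp}(\mathcal H)+B\sqrt{\log(2/\delta)}}{\sqrt{kN}} .
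$$

Up to the logarithm, iterations and samples enter only through their product. For classes with small covers, the dependence on $k$ is better still.

**Corollary 3.** *Let $\mathcal D$ be $(\sigma,\kappa)$-smooth and $k\ge2$. Let $\mathcal H_0\subseteq\mathcal H$ be a finite $B/(k\sqrt N)$-net for the distance $\sup_\theta\|h(\theta)-h'(\theta)\|$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$
R(h)\le\hat R(h)+\frac{CBK\sqrt{\kappa\log(kK)\log(e|\mathcal H_0|/\delta)}}{k\sqrt N}.
$$

A fixed ReLU architecture with $W$ bounded weights is Lipschitz in those weights, so we may take $\log|\mathcal H_0|=O(W\log(kN))$.

Our last theorem shows that $\gamma_k$ is the correct factor for each individual distribution.

**Theorem 4.** *Let $\mathcal D$ have no atoms. Fix $\chi>0$ and $k$ with $\gamma_k>0$. For all sufficiently large $N$, there is a finite class $\mathcal H$ of predictors with values in $Z_\theta$ such that*

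$$
\mathrm{comp}(\mathcal H)\le\chi,\qquad \mathbf E\sup_{h\in\mathcal H}\big(R(h)-\hat R(h)\big)\ge\frac{\gamma_k\chi}{3\sqrt N}.
$$

The proofs are in Appendix A. We have not optimized $K$. We also leave open whether the factors $\sqrt k$ in Theorem 2(a) and $\sqrt{\log k}$ in Theorem 2(b) are needed.

## 5 Examples

The first two examples use $B=5$ and the problem

$$
\text{minimize }\ (9/4)x^2+cx\quad\text{subject to }\ x\le b_1,\ x\le b_2,
\qquad M=\begin{bmatrix}9/2&1&1\\-1&0&0\\-1&0&0\end{bmatrix}.
$$

The vectors $v_0=(0,1,-1)$ and $v_1=(-1,2,2)$ satisfy $Mv_0=0$ and $Mv_1=v_1/2$.

### 5.1 Competing constraints

Let $q$ be uniform on $[-7,-6]\times[0,1]^2$. This family is smooth, and by Lemma 5 below it also satisfies the hypotheses of Theorem 2(c). We show that

$$
\gamma_k\ge\frac1{2\sqrt{k+1}}. \tag{5}
$$

Put $\bar x=(b_1+b_2)/2$, $v=(b_1-b_2)/2$, and $Y=-c-9\bar x/2\ge3/2$. The density of $v$ is $2(1-2|v|)$ on $[-1/2,1/2]$. Hence the event $0<v\le1/(k+1)$ has probability at least $1/(k+1)$.

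On this event the fixed point is $(\bar x-v,\,2v,\,Y+9v/2)$. The points $z(t)=(\bar x,t,Y-t)+vv_0$ with $t\in[0,1]$ lie within distance $4$ of it. At these points $u=(\bar x,t,Y-t)$ and $g=vv_0$, so (2) gives

$$
F(z(t))=(0,\min\{t,v\},-v).
$$

Thus $Tz(t)=z(t-v)$ for $t\ge v$. For $0\le t\le v$, it follows that $f_\theta(z(kv+t))=\sqrt{t^2+v^2}$. Letting $t\uparrow v$ and using $\|v_0\|=\sqrt2$ gives $L_k(\theta)\ge1/2$, which proves (5).

By Theorem 2(a), this family has no uniform rate below one. By Theorems 1, 2(c), and 4, its worst expected gap over classes with $\mathrm{comp}(\mathcal H)\le1$ has order exactly $1/\sqrt{kN}$ for large $N$.

### 5.2 A repeated constraint

Let $b_1=b_2=\vartheta$ and $c=-9\vartheta/2-1$, with $\vartheta$ uniform on $[2,3]$. The fixed points are $(\vartheta,t,1-t)$ for $t\in[0,1]$. We show that (1) fails for this family.

**Linear convergence.** The operators for different $\vartheta$ are translates of each other, so we fix $\vartheta$. Since $F$ is piecewise affine, $\operatorname{dist}_{\operatorname{fix}T}(z)\le C_1\|Fz\|$ whenever $\|Fz\|$ is small enough (Robinson, 1981).

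For $q=0$, the map $F$ is positively homogeneous and vanishes only at zero. Changing $q$ changes $F$ by a bounded amount, so $\|Fz\|\ge c_1\|z\|-c_2$ with $c_1>0$. The error bound therefore holds for all $z$ after enlarging $C_1$. By (3), inequality (4) holds on all of $\mathbf R^3$ with a common $\beta<1$.

**The loss.** Let $z(t,\alpha)=(\vartheta,t,1-t)+\tfrac32\alpha v_1$, where $t\le0<\alpha$. Here $g=\alpha v_1/2$, and

$$
F(z(t,\alpha))=(-\alpha/2,\ \min\{\alpha,t+2\alpha\},\ \alpha).
$$

Hence $Tz(t,\alpha)=z(t,2\alpha/3)$ when $t\ge-\alpha$. Put $a=(2/3)^k$, with $k\ge1$. For $\tau\in[a/2,a]$, the point $z(\tau-2a,1)$ lies in $Z_\theta$ and follows this recursion for $k$ steps. Its loss is $\sqrt{\tau^2+5a^2/4}$, whose derivative in $\tau$ is at least $1/\sqrt6$.

**The predictors.** Divide $[2,3]$ into $2N$ equal intervals, and let $\psi_j$ be the tent function of height one on interval $j$. For $\xi\in\{0,1\}^{2N}$, define

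$$
h_\xi=z(\tau_\xi-2a,1),\qquad \tau_\xi=\frac a2\Big(1+\sum_j\xi_j\psi_j(\vartheta)\Big).
$$

These are ReLU networks with one hidden layer and positive outputs. Their Rademacher complexity is at most $(a/2)\,\mathbf E(\varepsilon_1^Tv_0)_+=a/4$.

For any sample, at least $N$ intervals have no sample in their interior. Set $\xi_j=1$ exactly on those intervals. The loss of $h_0$ is constant, and each tent has mean $1/2$ on its interval, so

$$
R(h_\xi)-\hat R(h_\xi)\ge\frac1{\sqrt6}\cdot\frac a2\cdot\frac14>\frac a{20}.
$$

The penalty in (1) is at most $\sqrt2\beta^ka+o(1)$ as $N\to\infty$, with or without a square root in its confidence term. If $\beta^k<1/30$ and $N$ is large, this class violates (1) on every sample.

### 5.3 A slow rotation

Fix $k\ge2$, and take $n=m=1$, $P=0$, and $B=1$. Let $A=k^{-1/2}$ with probability $1/k$, and $A=1$ otherwise. Independently, draw $u^\star$ uniformly from $[0,1]\times[2,3]$, and set $q=-Mu^\star$. With counting measure on the two matrices, the joint density of $(M,q)$ is at most one, and $\|q\|\le4$. The family is therefore smooth with absolute constants.

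The fixed point is $u^\star$. On the unit ball around it, $T$ has linear part $(I+M)^{-1}$, which is a rotation scaled by $(1+A^2)^{-1/2}$.

Let $h=u^\star+(1,0)$ when $A=k^{-1/2}$, and $h=u^\star$ otherwise. Its loss is $(k+1)^{-1/2}(1+1/k)^{-k/2}$ with probability $1/k$ and zero otherwise. The standard deviation of this loss is at least $1/(3k)$. By the central limit theorem,

$$
R(h)-\hat R(h)\ge\frac1{3k\sqrt N}
$$

with probability at least $0.15$ for large $N$. The rate in Corollary 3 is thus optimal up to logarithms.

## Appendix A: Proofs of the generalization bounds

### A.1 Proof of Theorem 1

We use Theorem 3 of Maurer (2016). Suppose real-valued maps $\psi_i$ and vector-valued maps $\Phi_i$ satisfy $|\psi_i(h)-\psi_i(h')|\le\|\Phi_i(h)-\Phi_i(h')\|$. Then, for independent uniform signs $\zeta_i$ and $\zeta_{ij}$,

$$
\mathbf E\sup_h\sum_i\zeta_i\psi_i(h)\le\sqrt2\,\mathbf E\sup_h\sum_{i,j}\zeta_{ij}\Phi_i(h)_j .
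$$

Fix the sample and take $\psi_i(h)=f_{\theta_i}(h(\theta_i))$. For $Q>0$, let $\Phi_i(h)$ consist of $t_i=\lceil QL_k(\theta_i)^2\rceil$ copies of $h(\theta_i)/\sqrt Q$. The definition of $\mathrm{comp}(\mathcal H)$ allows repeated points, so the right side is at most $\sqrt2\,\mathrm{comp}(\mathcal H)(\sum_it_i/Q)^{1/2}$.

Let $Q\to\infty$, average over the sample, and apply Jensen's inequality. This gives

$$
\mathbf E\sup_h\frac1N\sum_i\zeta_i\psi_i(h)\le\frac{\sqrt2\,\gamma_k\,\mathrm{comp}(\mathcal H)}{\sqrt N}.
$$

The choice $\Phi_i(h)=\bar L_kh(\theta_i)$ bounds the same quantity by $\sqrt2\,\bar L_k\,\mathrm{rad}(\mathcal H)$.

By symmetrization, the means of $\sup_h(R-\hat R)$ and $\sup_h(\hat R-R)$ are each at most twice this quantity. Changing one sample changes either supremum by at most $b_k/N$. McDiarmid's inequality and a union bound finish the proof. ∎

### A.2 Complementarity margins

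The vector $w=u-g$ is an affine function of $z$ with linear part $H=(I-M)(I+M)^{-1}$. Since $M+M^T\succeq0$, we have $\|H\|\le1$. By (2), $Tz=(z+2\Pi_{\mathcal C}w-w)/2$. Thus $T$ is affine wherever the last $m$ signs of $w$ are fixed, with linear part

$$
J=(I+\Sigma H)/2, \tag{6}
$$

where $\Sigma$ is a diagonal sign matrix. Each such $J$ is firmly nonexpansive.

Suppose the fixed point $z^\star$ is unique. Then $z^\star=(x,y+s)$ and $w^\star=(x,y-s)$. Let $\mu_1\le\mu_2\le\cdots$ be the sorted values of $y_i+s_i=|y_i-s_i|$, with $\mu_j=\infty$ for $j>m$.

Write $\mathbb B_r$ for the closed ball of radius $r$ around $z^\star$. Each such ball is $T$-invariant. Because $\|H\|\le1$, the operator $T$ is affine on $\mathbb B_{\mu_1}$. On $\mathbb B_{\mu_2}$ it has at most two affine pieces, separated by a hyperplane.

**Lemma 5.** *If $\mathcal D$ is $(\sigma,\kappa)$-smooth, the fixed point is almost surely unique. Moreover, for $r>0$ and $j\in\{1,2\}$,*

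$$
\mathbf P\big(\min\{\mu_j,B\}<rB\big)\le\kappa(Kr)^j .
$$

*Proof.* Fix $M$. At a solution, $g_i=0$ for $i\le n$, and one of $u_i,g_i$ vanishes for each $i>n$. For each choice of vanishing entries, $q=g-Mu$ is a linear function of the remaining $p$ entries. This function is either injective or has a range of measure zero. Almost every $q$ therefore has finitely many solutions, and by convexity at most one.

The probability bound is trivial if $r>1$, and it is immediate if $r\le1$ and $j>m$. In the remaining case put $\eta=rB$. Choose $j$ indices $i>n$. For each of them, choose one of two conditions and the associated direction $d_i$:

- $g_i=0$ and $u_i<\eta$, with $d_i=-Me_i$;
- $u_i=0$ and $g_i<\eta$, with $d_i=e_i$.

Here $e_i$ is a coordinate vector, so $\|d_i\|\le\Lambda$. Let $E$ be the set of $q$ that have a solution satisfying the chosen conditions.

For $t\ge0$, replacing $q$ by $q+td_i$ gives a problem with a solution in which $u_i+g_i$ has increased by $t$ and all other entries of $(u,g)$ are unchanged. For nonnegative integers $a_i$, every point of $E+\eta\sum_ia_id_i$ thus has a solution with $u_i+g_i\in[a_i\eta,(a_i+1)\eta)$. By uniqueness, these translates are disjoint up to null sets. Consequently,

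$$
\int\phi_M\ \ge\ \Big(\sum_{a=0}^\infty e^{-a\eta\Lambda/\sigma}\Big)^j\int_E\phi_M\ \ge\ \Big(\frac\sigma{\eta\Lambda}\Big)^j\int_E\phi_M .
$$

Sum over the at most $(2m)^j$ choices, integrate over $M$, and use $K\ge2m\Lambda B/\sigma$. ∎

### A.3 Proof of Theorem 2(a)

The key point is that a single small margin does not obstruct contraction. The sensitivity is controlled by the second margin, which has a quadratic tail by Lemma 5.

**Lemma 6.** *Suppose the fixed point is unique, (4) holds with $\beta\in[1/2,1)$, and $\eta=\min\{\mu_2,B\}>0$. Then*

$$
L_k(\theta)\le\frac{22B\beta^k}{(1-\beta)\eta}.
$$

*Proof.* Translate $z^\star$ to zero, so that $\|Tz\|\le\beta\|z\|$ on $\mathbb B_B$. We first show that $T$ is $\beta(1+4r/\eta)$-Lipschitz on $\mathbb B_r$ for $0<r\le\eta/2$.

If $T$ is affine on $\mathbb B_r$, its linear part has norm at most $\beta$. Otherwise, choose $z_0\in\mathbb B_r$ on the hyperplane that separates the two pieces. Let $J$ be the linear part of either piece, and let $v$ be a unit vector. After possibly replacing $v$ by $-v$, the point $z_1=z_0+(\eta-r)v\in\mathbb B_\eta$ belongs to that piece. Hence

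$$
(\eta-r)\|Jv\|\le\|Tz_1\|+\|Tz_0\|\le\beta(\eta+r).
$$

This gives $\|J\|\le\beta(1+4r/\eta)$ for both pieces, which proves the claim.

Let $j$ be the smallest integer with $\beta^jB\le(1-\beta)\eta/4$. After $i$ steps, every trajectory from $Z_\theta$ lies in $\mathbb B_{\beta^iB}$. For $k\ge j$, nonexpansiveness of $T^j$ and $F$ gives

$$
L_k(\theta)\le\prod_{i=j}^{k-1}\beta\Big(1+\frac{4\beta^iB}\eta\Big)\le e\,\beta^{k-j}.
$$

The last bound also holds for $k<j$, since $L_k\le1$. By minimality, $\beta^j>\beta(1-\beta)\eta/(4B)$. The lemma follows from $4e/\beta\le22$. ∎

Set $a=22\sqrt\kappa K\beta^k/(1-\beta)$. Lemmas 5 and 6 give $\mathbf P(L_k>t)\le(a/t)^2$. Since $a\ge\beta^k$ and $\log(1/\beta)\le2(1-\beta)$,

$$
\gamma_k^2\le\int_0^12t\min\{1,a^2/t^2\}\,dt\le a^2\big(1+2\log_+(1/a)\big)\le a^2\big(1+4k(1-\beta)\big).
$$

If $k(1-\beta)\ge1$, the result follows from $22\sqrt5<50$. Otherwise $\beta^k\ge e^{-2}$, so the claimed bound exceeds one and holds trivially. ∎

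### A.4 Proofs of Theorem 2(b) and Corollary 3

We work on the almost sure event that $z^\star$ is unique. For $\epsilon>0$, let

$$
X_\epsilon=\{z\in Z_\theta\mid\|Fz\|\le\epsilon\}.
$$

Let $\mathcal N_\epsilon(\theta)$ be the largest number of points in $X_\epsilon$ whose pairwise distances exceed $K\epsilon$. Its level sets are semialgebraic in the problem data, hence measurable. We bound its mean and then use it to control all warm-starts at once.

**Lemma 7.** *For every $\epsilon>0$, we have $\mathbf E\,\mathcal N_\epsilon\le e^3\kappa$.*

*Proof.* If $(p+1)\Lambda\epsilon>\sigma$, then $K\epsilon>2B$ and $\mathcal N_\epsilon=1$. Assume otherwise, fix $M$, and put $t=\sigma/(U+B)$.

By Minty's theorem, every $\xi\in\mathbf R^p$ has a unique representation $\xi=a+tv$ with $a\in\mathcal A(v)$. Monotonicity gives

$$
\|\xi-\xi'\|^2\ge\|a-a'\|^2+t^2\|v-v'\|^2. \tag{7}
$$

The map $\Psi(\xi)=a$ is thus nonexpansive. It does not depend on $q$.

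For $z\in X_\epsilon$, put $v=\Pi_{\mathcal C}(w)=u-Fz$. This is a nonexpansive function of $z$ that equals the solution at $z^\star$, so $\|v\|\le U+B$. From $w-v\in N_{\mathcal C}(v)$ we obtain

$$
a:=-q+(I-M)Fz\in\mathcal A(v).
$$

The point $\xi(z)=a+tv$ therefore satisfies

$$
\|\Psi(\xi(z))+q\|\le\Lambda\epsilon,\qquad\|\xi(z)+q\|\le\Lambda\epsilon+\sigma .
$$

Suppose $z,z'\in X_\epsilon$ are more than $K\epsilon$ apart. Since $z-z'=(I+M)(u-u')$, inequality (7) gives

$$
\|\xi(z)-\xi(z')\|>t(K/\Lambda-2)\epsilon=2(p+1)\Lambda\epsilon .
$$

We thus obtain $\mathcal N_\epsilon$ disjoint balls of radius $p\Lambda\epsilon$, centered at points $\xi(z)$. Every $\xi$ in these balls satisfies $\|\Psi(\xi)+q\|\le(p+1)\Lambda\epsilon$ and $\|\xi+q\|\le2\sigma$. With $\omega$ the volume of the unit ball, it follows that

$$
\mathcal N_\epsilon\,\omega(p\Lambda\epsilon)^p\phi_M(q)\le e^2\int\mathbf 1\big\{\|\Psi(\xi)+q\|\le(p+1)\Lambda\epsilon\big\}\,\phi_M(-\xi)\,d\xi .
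$$

Integrate over the $q$ that have a unique solution of norm at most $U$. The integral of the indicator is at most $\omega((p+1)\Lambda\epsilon)^p$. Integrating over $M$ gives $\mathbf E\,\mathcal N_\epsilon\le e^2(1+1/p)^p\kappa\le e^3\kappa$. ∎

The next lemma limits how often a trajectory can return to a small set.

**Lemma 8.** *Let $z_{i+1}=Tz_i$ with $T$ firmly nonexpansive, and let $r_i=z_i-z_{i+1}$. Suppose $\epsilon/2\le\|r_i\|\le\epsilon$ for $0\le i\le3t$. For $\Delta>0$, a set of diameter at most $\Delta\epsilon$ contains $z_i$ for at most $(4\Delta+1)^2$ indices $i\le t$.*

*Proof.* Scale so that $\epsilon=1$. Let $\mathcal I$ be the set of these indices, assumed to have at least two elements, and let $D=\max\mathcal I-\min\mathcal I$. For any positive difference $d$ of two elements of $\mathcal I$, nonexpansiveness gives

$$
\|z_{l+d}-z_l\|\le\Delta\quad\text{for all }l\ge t. \tag{8}
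$$

Suppose $d\ge4\Delta$. Consider the variance of a block of $d$ iterates,

$$
V_l=\frac1{2d^2}\sum_{0\le i,j<d}\|z_{l+i}-z_{l+j}\|^2 .
$$

For $t\le l<t+D$, inequalities (3) and (8) give

$$
V_l-V_{l+1}\ge\frac1{2d^2}\sum_{0\le i,j<d}\|r_{l+i}-r_{l+j}\|^2
=\frac1d\sum_{0\le i<d}\|r_{l+i}\|^2-\frac{\|z_l-z_{l+d}\|^2}{d^2}\ge\frac3{16}.
$$

All steps have length at most one, so $V_l\le d^2/12$. The standard deviation of a block is a seminorm bounded by its root-mean-square norm. Applying (8) with the difference $D$ therefore gives $\sqrt{V_t}-\sqrt{V_{t+D}}\le\Delta$. Together,

$$
3D/16\le V_t-V_{t+D}\le\Delta d/\sqrt3,
$$

which implies $d\ge D/(4\Delta)$.

Now cover $\mathcal I$ by at most $4\Delta+1$ half-open intervals of length $D/(4\Delta)$. Two elements in the same interval must differ by less than $4\Delta$. Each interval thus contains at most $4\Delta+1$ elements. ∎

**Lemma 9.** *Every trajectory from $Z_\theta$ has at most $217K^2\mathcal N_\epsilon$ iterates with residual in $(\epsilon/2,\epsilon]$. Every $z\in X_\epsilon$ satisfies $\|z-z^\star\|<\mathcal N_\epsilon(K+1)\epsilon$.*

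*Proof.* The iterates in the first claim are consecutive. Suppose there are $t'\ge1$ of them, and put $t=\lfloor(t'-1)/3\rfloor$. By maximality, $\mathcal N_\epsilon$ balls of radius $K\epsilon$ cover $X_\epsilon$. Lemma 8 with $\Delta=2K$ gives $t+1\le(8K+1)^2\mathcal N_\epsilon$. Since $K\ge2$, we get $t'\le3(t+1)\le217K^2\mathcal N_\epsilon$.

Suppose the second claim fails at $z$. The trajectory from $z$ stays in $X_\epsilon$ and converges to $z^\star$. For $i=1,\dots,\mathcal N_\epsilon$, take the last iterate at distance at least $i(K+1)\epsilon$ from $z^\star$. Its distance is less than $i(K+1)\epsilon+\epsilon$. These iterates and $z^\star$ form $\mathcal N_\epsilon+1$ points that are pairwise more than $K\epsilon$ apart, a contradiction. ∎

**Proof of Theorem 2(b).** Set

$$
\eta=\frac B{kK},\qquad Q=\lceil3\log_2(kK)\rceil,\qquad\epsilon=2^{-Q}B,\qquad\tau=217K^2\sum_{i=0}^{Q-1}\mathcal N_{2^{-i}B}.
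$$

Let $G$ be the event that $\tau<k/2$, $\mathcal N_\epsilon\le k$, and $\mu_1\ge\eta$. Lemmas 5 and 7 and Markov's inequality give

$$
\mathbf P(G^c)\le\frac{434e^3\kappa K^2Q+e^3\kappa+\kappa}k\le\frac{C\kappa K^2\log(kK)}k. \tag{9}
$$

Suppose $G$ holds, and let $j=\lfloor k/2\rfloor$. Initial residuals are at most $B$. Summing the first claim of Lemma 9 over the $Q$ scales gives $T^j(Z_\theta)\subseteq X_\epsilon$. The second claim gives $X_\epsilon\subseteq\mathbb B_\eta$, because $k(K+1)\epsilon\le\eta$.

On the invariant ball $\mathbb B_\eta\subseteq Z_\theta$, the map $F\circ T^{k-j}$ is affine and vanishes at the center. Its values have norm at most $\epsilon$, since $k-j\ge j$. Its Lipschitz constant on this ball is therefore at most $\epsilon/\eta\le1/k$. Composing with the nonexpansive map $T^j$ gives $L_k(\theta)\le1/k$ on $G$.

Hence $\gamma_k^2\le k^{-2}+\mathbf P(G^c)$, and (9) completes the proof. ∎

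**Proof of Corollary 3.** The loss is at most $\epsilon\le B/k$ on $G$, and at most $B/\sqrt k$ everywhere. By (9), the loss $Y$ of any fixed predictor satisfies

$$
\mathbf EY^2\le V:=CB^2\kappa K^2\log(kK)/k^2 .
$$

Since $Y\ge0$, we have $\mathbf Ee^{-\lambda Y}\le\exp(-\lambda\mathbf EY+\lambda^2V/2)$ for $\lambda\ge0$. Chernoff's bound and a union bound show that, with probability at least $1-\delta$,

$$
R(h)-\hat R(h)\le\sqrt{2V\log(|\mathcal H_0|/\delta)/N}\quad\text{for all }h\in\mathcal H_0 .
$$

The loss is $1$-Lipschitz, so passing from $\mathcal H_0$ to $\mathcal H$ adds at most $2B/(k\sqrt N)$. ∎

### A.5 Proof of Theorem 2(c)

The following is a form of the bounded variation property studied by Vladimirov et al. (2000). The induction is of the kind used for relaxed projections by Güntürk and Thao (2019).

**Lemma 10.** *For every finite set $\mathcal J$ of firmly nonexpansive matrices, there is $C_0$ such that every sequence $x_{i+1}=J_ix_i$ with $J_i\in\mathcal J$ satisfies*

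$$
\sum_{i<t}\|x_{i+1}-x_i\|\le C_0\big(\|x_0\|^2-\|x_t\|^2\big)^{1/2}\quad\text{for all }t.
$$

*Proof.* We use induction on $|\mathcal J|$, the empty case being trivial. Let $C'$ work for all proper subsets.

A nonexpansive matrix and its transpose have the same fixed vectors. The common fixed subspace of $\mathcal J$ and its orthogonal complement are therefore invariant. We may restrict to the complement, where $\max_J\|x-Jx\|\ge c_0\|x\|$ for some $c_0\in(0,1]$.

Cut the sequence into blocks, ending a block as soon as it has used every matrix. Consider a block that starts at $x$ and reduces the squared norm by $\Delta^2$. Each step has length at most $\Delta$, and all steps but the last use a proper subset. The path length of the block is thus at most $(C'+1)\Delta$.

If the block is complete, then for each $J$ it contains a point $x'$ with $\|x'-Jx'\|\le\Delta$. Since $I-J$ is nonexpansive, $\|x-Jx\|\le(C'+2)\Delta$. Hence $\Delta\ge c_1\|x\|$, where $c_1=c_0/(C'+2)$.

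If no block is complete, we are done. Otherwise, each complete block contracts the norm by a factor at most $\sqrt{1-c_1^2}$. The total path length is then at most $(C'+1)\|x_0\|/(1-\sqrt{1-c_1^2})$. Finally, the first block gives $c_1\|x_0\|\le(\|x_0\|^2-\|x_t\|^2)^{1/2}$. ∎

Since $M$ is fixed, the matrices in (6) form one finite set $\mathcal J$. For each $i$, the difference $|w_i|-|w_i^\star|$ is a multiple of $w_i-w_i^\star$ with coefficient in $[-1,1]$. Therefore $Tz-z^\star=\bar J(z-z^\star)$ for some $\bar J$ in the convex hull of $\mathcal J$.

Along a trajectory, write each $\bar J$ as the mean of an independent random element of $\mathcal J$. Lemma 10 and Jensen's inequality bound the path length by $C_0B$. Since the residuals are nonincreasing,

$$
\|F(T^jz)\|\le C_0B/(j+1)\quad\text{for all }z\in Z_\theta. \tag{10}
$$

Almost surely, $z^\star$ is unique and $\mu_1>0$. Let $J\in\mathcal J$ be the linear part of $T$ on $\mathbb B_{\mu_1}$. Uniqueness implies that $I-J$ is invertible. By finiteness of $\mathcal J$, its smallest singular value is at least a constant $c_2\in(0,1)$. By (3), $\|J\|^2\le1-c_2^2$.

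For $z\notin\mathbb B_{\mu_1}$, let $v=(z-z^\star)/\|z-z^\star\|$ and $z'=z^\star+\mu_1v$. Firm nonexpansiveness of $F$ gives

$$
\|Fz\|\ge v^TFz\ge v^TFz'\ge\|Fz'\|^2/\mu_1\ge c_2^2\mu_1 .
$$

If $c_2^2\mu_1>2C_0B/k$, then (10) places every trajectory in $\mathbb B_{\mu_1}$ after $\lfloor k/2\rfloor$ steps. Hence

$$
\gamma_k^2\le(1-c_2^2)^{k/2}+\mathbf P\big(c_2^2\mu_1\le2C_0B/k\big).
$$

For each sign pattern with $I-J$ invertible, the fixed-point equation expresses $z^\star$ as a linear function of $q$. Each margin $y_i+s_i$ thus equals one of finitely many affine functions of the underlying random vector. By strict complementarity, we may discard the functions that vanish identically. Bounded support and bounded density then give $\mathbf P(\mu_1\le\eta)=O(\eta)$. Therefore $\gamma_k^2=O(1/k)$. ∎

### A.6 Proof of Theorem 4

Suppose $L_k(\theta)>0$. Rational points are dense in $Z_\theta$. In a fixed enumeration, take the first pair of them between which $f_\theta$ increases with slope at least $3L_k(\theta)/4$. Let $a_0(\theta)$ be half their distance.

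For $0<a\le a_0(\theta)$, cut the segment between them into the fewest equal pieces of length at most $a$. Each piece has length at least $2a/3$. The first piece with slope at least $3L_k(\theta)/4$ gives measurable points $z,z'\in Z_\theta$ with

$$
\|z'-z\|\le a,\qquad f_\theta(z')-f_\theta(z)\ge aL_k(\theta)/2. \tag{11}
$$

Since $\mathcal D$ has no atoms, we can partition $\Theta$ into cells $E_1,\dots,E_{2N}$ of equal probability, ordered by the value of $L_k$. On $E_j$, put $l(\theta)=l_j=\inf_{E_j}L_k$. Because $0\le L_k\le1$,

$$
\gamma_k^2-\frac1{2N}\le\mathbf E\,l^2\le\gamma_k^2 .
$$

Let $\lambda=\sqrt2\chi/(\gamma_k\sqrt N)$. Where $l>0$ and $a_0\ge\lambda$, choose $z,z'$ by (11) with $a=\lambda l(\theta)$. Elsewhere, let both be the fixed point of least norm. Let $\mathcal H$ consist of the predictors that use either $z$ or $z'$ on each cell.

Consider $t$ parameters, of which $t_j$ lie in $E_j$. The choices on different cells are unconstrained, so

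$$
\mathbf E\sup_h\sum_i\varepsilon_i^Th(\theta_i)
=\sum_j\mathbf E\Big(\sum_{i:\,\theta_i\in E_j}\varepsilon_i^T\big(z'(\theta_i)-z(\theta_i)\big)\Big)_+
\le\frac\lambda2\sum_jl_j\sqrt{t_j}\le\chi\sqrt t .
$$

The last step uses Cauchy-Schwarz and $\sum_jl_j^2\le2N\gamma_k^2$. Thus $\mathrm{comp}(\mathcal H)\le\chi$.

Given the training sample, choose $z'$ on the cells that contain no sample and $z$ on the others. This predictor has the same empirical risk as $z$, whose gap has mean zero. Each cell contains no sample with probability $(1-1/(2N))^N\ge1/2$. By (11),

$$
\mathbf E\sup_h\big(R(h)-\hat R(h)\big)\ge\frac12\,\mathbf E\big[f_\theta(z')-f_\theta(z)\big]
\ge\frac\lambda4\Big(\gamma_k^2-\frac1{2N}-\mathbf P(L_k>0,\ a_0<\lambda)\Big).
$$

The last probability tends to zero as $N\to\infty$. The result follows from $\sqrt2/4>1/3$. ∎
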